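\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Greedy Multiclass Nearest Neighbors:\\ Bayes Consistency and the Price of a Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum margin multiclass nearest-neighbor classifier is trained by greedily deleting pairs of nearby points with different labels. We ask which class is left standing. The answer depends on the order of the deletions, which the $2$-approximation guarantee ignores. For a uniformly random order we prove that the most probable class survives, even when it is far from a majority. The classifier is then strongly Bayes consistent in every bounded doubling space, for countably many classes, whenever the Bayes label is almost everywhere unique. A thinning step removes this last condition. The price is paid in an exponent. With $k$ classes separated by a gap $\Delta$, about $\Delta^{-\kappa(k-1)-2}$ examples per neighborhood suffice, where $\kappa$ is a local covering number of the space, and about $\Delta^{-(\kappa-1)(k-1)}$ can be necessary.
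\end{abstract}

\section{Introduction}
\citet{KW14} regularize the multiclass nearest-neighbor rule by imposing a margin $r$ on the sample. Two examples conflict if they have different labels and are less than $r$ apart. The learner discards a vertex cover of the conflict graph and labels a test point by its nearest remaining example. A minimum cover is hard to compute, so the greedy $2$-approximation is used: scan the edges, and delete both endpoints of any edge whose endpoints are both still present.

The existing analysis records only how many points this routine deletes, and there the factor $2$ is really lost. But the classifier depends on {\em which} points remain. Consider a region where the class probabilities are $(0.4,0.3,0.3)$. The best class is outnumbered, and a suitable order of deletions leaves any one of the three classes in possession. The routine never takes a vote. Does it nevertheless find the plurality when the order is typical, and from how many examples?

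\paragraph{Main results.}
Let the edges be scanned in uniformly random order. We prove that in any bounded doubling space, and for at most countably many classes, the classifier converges to the Bayes rule on the set where the Bayes label is unique (Theorem~\ref{thm:cons}). No smoothness or density assumption is made. A variant that handles ties is strongly consistent for every distribution and is trained in $O(n^2\log n)$ time (Theorem~\ref{thm:ties}).

Our main technical result counts the survivors (Lemma~\ref{lem:main}). Suppose that around a small set, each competing label $y$ is at most $\rho_y<1$ times as likely as the best one. Then, up to a constant factor and an additive error, the surviving fraction of the best class in that set is at least
\begin{equation}\label{eq:sigma}
\sigma=\prod_{y}(1-\rho_y)^{\kappa}.
\end{equation}
Here $\kappa$ is a local covering number, at most $4^D$ in doubling dimension $D$. For $k$ classes with Lipschitz conditional probabilities and a gap $\Delta$ between the best two, the resulting excess risk is
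\begin{equation}\label{eq:rate}
\tilde O\big(\Delta^{-(D+2+\kappa(k-1))}/n\big)
\end{equation}
(Theorem~\ref{thm:risk}). Local voting gives the same bound with exponent $D+2$, so each additional class is charged as $\kappa$ additional dimensions.

The product $\kappa k$ in the exponent is real. On a one-point space, where $\kappa=1$, the rule needs $\Omega(\Delta^{-(k-1)})$ examples for every $k\ge4$ and every margin (Theorem~\ref{thm:point}). For each $\kappa\ge6$ and $k\ge2$ there are a space and a margin for which it needs $\Omega(\Delta^{-(\kappa-1)(k-1)})$ (Theorem~\ref{thm:star}). We do not close the lower-order gap between these exponents and $\kappa(k-1)+2$. Finally, the order matters: scanning the pairs by index is inconsistent already for three classes (Theorem~\ref{thm:orders}).

\paragraph{Related work.}
The reduction from margins to vertex cover is due to \citet{GKK14}, who built on \citet{vLB04}. For two classes, \citet{KW15} proved Bayes consistency using exact covers, at a training cost of $O(n^{4.376})$. For more classes, \citet{KSW17} and \citet{HKSW21} identify the $2$-approximation as an obstruction to proving consistency. They obtain consistency by another algorithm, which relabels a net by plurality votes (see Table~\ref{tab}). We are not aware of an earlier consistency theorem for the greedy multiclass rule.

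On a one-point space, random pair deletion is the multispecies annihilation process of \citet{bAR86}. \citet{BK04} studied its finite-size fluctuations by a non-rigorous expansion, and their scaling anticipates the exponent in Theorem~\ref{thm:point}. The closest rigorous work is by \citet{HMP20}. They show that in multicolor stable matching on the Poisson-weighted infinite tree, and hence in Euclidean space of sufficiently high dimension, the most frequent color keeps unmatched points. When the other colors are equally likely, their limiting fraction is (\ref{eq:sigma}) with $\kappa=1$. These models are homogeneous, with one differential equation per color. Here the measure is arbitrary, and neighboring regions may be depleted at very different speeds.

Our auxiliary tools also have precedents. That removing a vertex alters a greedy matching along one alternating path is folklore; see \citet{BM08}. Lemma~\ref{lem:local} is a form of the depth bound of \citet{BFS12}. Lemma~\ref{lem:pois} is a dynamic analogue of the fact that, in the model of \citet{WR70}, one species is Poisson given the others. We prove the versions that we use.

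\begin{table}
\centering
\begin{tabular}{l|l|l|l}
Paper & classes & method & guarantee\\ \hline
\citet{KW14} & finite & greedy cover & margin bound\\
\citet{KW15} & two & exact cover & consistent\\
\citet{KSW17} & countable & net and vote & consistent\\
Theorem~\ref{thm:cons} & countable & greedy cover & consistent$^*$
\end{tabular}
\caption{Regularized nearest-neighbor rules in doubling spaces. $(^*)$ In random order, when the Bayes label is almost everywhere unique.}
\label{tab}
\end{table}

\section{Preliminaries}
\paragraph{Metric spaces.}
Throughout, $(\X,d)$ has diameter at most $1$ and doubling dimension $D<\infty$, so $2^D$ balls of half the radius cover any ball. For $\eps\le1$ it follows that $(2/\eps)^D$ balls of radius $\eps$ cover $\X$. Given a margin $r>0$, write $B_x=\{x':d(x,x')<r\}$. A {\em clique} is a Borel set in which all distances are less than $r$. A {\em cell} is a nonempty Borel set in which all distances are less than $r/2$. For $r\le1$, every Borel set splits into at most $(10/r)^D$ cells.

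Let $\kappa$ be the least integer such that, for every $r$ and every cell $Q$, the set $\{x:d(x,Q)<r\}$ splits into at most $\kappa$ cliques. This set lies in a ball of radius $3r/2$, so $\kappa\le4^D$. Also, $\kappa=1$ in ultrametric spaces and $\kappa\le3$ on the line.

\paragraph{The learning model.}
The sample $S=(X_i,Y_i)_{i=1}^n$ is drawn iid from a Borel distribution $P$ on $\X\times\Y$, where $\Y\subseteq\{1,2,\dots\}$. The marginal on $\X$ is $\mu$, and $\eta_y(x)=\P(Y=y\mid X=x)$. A {\em Bayes label} at $x$ maximizes $\eta_y(x)$. Let $g^*(x)$ be the smallest one, and put
\[
\gap(x)=\eta_{g^*(x)}(x)-\max_{y\ne g^*(x)}\eta_y(x).
\]
With $R(g)=\P(g(X)\ne Y)$ and $R^*=R(g^*)$, the excess risk $R(g)-R^*$ is at most the $\mu$-measure of the set where $g$ is not a Bayes label.

\paragraph{The greedy rule.}
The conflict graph joins $i$ and $j$ if $Y_i\ne Y_j$ and $d(X_i,X_j)<r$. The examples left by the greedy scan are the {\em survivors}. The classifier $g_{n,r}$ returns the label of a nearest survivor, or a default label if there is none. Survivors do not conflict, so the triangle inequality gives:
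\begin{equation}\label{eq:cell}
\text{if a cell contains a survivor labeled $y$, then $g_{n,r}=y$ on that cell.}
\end{equation}

Unless stated otherwise, the order is uniformly random. We realize it by giving each pair of indices an independent exponential {\em clock} of mean $1$, and scanning an edge when its clock rings. An example is {\em alive} until its deletion time $T_v\in(0,\infty]$. Given the sample, the alive set is a Markov chain in which each edge with two live endpoints {\em fires}, deleting both, at rate $1$. Runs on different sub-samples use the same clocks. For Borel $A\subseteq\X$, let $N_t^y(A)$ be the number of examples in $A$ with label $y$ that are alive at time $t$, and put
\[
a_t^y(A)=\int_0^tN_s^y(A)\,ds.
\]

\section{Risk bounds}
Section~\ref{sec:tools} collects some properties of the scan. Section~\ref{sec:surv} uses them to count survivors. Consistency and (\ref{eq:rate}) follow in Section~\ref{sec:cons}, and Section~\ref{sec:lower} gives the lower bounds.

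\subsection{Properties of the greedy scan}\label{sec:tools}
Let $\deg_t(v)$ be the number of live neighbors of $v$. We call $H(v)=\int_0^{T_v}\deg_t(v)\,dt$ the {\em hazard} of $v$.

\begin{lemma}\label{lem:basic}
Fix a finite graph and a vertex $v$.
\begin{enumerate}
\item[(i)] $\P(H(v)\ge\ell)\le e^{-\ell}$ for all $\ell>0$.
\item[(ii)] At every time $t$, the alive sets of the runs with and without $v$ differ in exactly one vertex $v_t$. This vertex changes only when an edge $\{v_t,v'\}$ fires in the run where $v_t$ is alive, and it then becomes $v'$.
\end{enumerate}
\end{lemma}
\begin{proof}
A live $v$ dies at rate $\deg_t(v)$. Hence $\mathbf 1_{\{T_v>t\}}\exp(\int_0^t\deg_s(v)\,ds)$ is a martingale of mean $1$, and (i) is the maximal inequality. For (ii), let the alive sets be $A$ and $A\cup\{v_t\}$. An edge inside $A$ fires in both runs. An edge $\{v_t,v'\}$ with $v'\in A$ turns the two sets into $A$ and $A\setminus\{v'\}$. No other edge has any effect.
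\end{proof}

For a cell $Q\subseteq\supp\mu$, put $Q^{(0)}=Q$ and $Q^{(j+1)}=\{x\in\supp\mu:d(x,Q^{(j)})<r\}$.

\begin{lemma}\label{lem:local}
Let $\ell\ge2+\ln n$ and $V=Q^{(\lceil2\ell^2\rceil)}$. With probability at least $1-2n^2e^{-\ell}$, discarding all examples outside $V$ before the scan does not change the survivors in $Q$.
\end{lemma}

Now let $|\Y|=k<\infty$, fix a Borel set $V$, and let the sample be a Poisson process whose intensity is $nP$ restricted to $V\times\Y$. A Poisson variable of mean $n$ equals $n$ with probability at least $1/(e\sqrt n)$. So on returning to the part in $V$ of an iid sample of size $n$, failure probabilities grow by a factor of at most $e\sqrt n$. Define the random quantities
\begin{equation}\label{eq:u}
u_t^y(x)=\eta_y(x)\exp\Big(-\sum_{y'\ne y}a_t^{y'}(B_x)\Big),
\qquad
\lambda_t^y(A)=n\int_{A\cap V}u_t^y\,d\mu.
\end{equation}
Given $\theta,\tau,\ell>0$, put
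\[
\xi_t^y(A)=\max\big\{0,\ N_t^y(A)-e^{\theta}\lambda_t^y(A),\ e^{-\theta}\lambda_t^y(A)-N_t^y(A)\big\},
\]
and call $A$ {\em regular} if $\int_0^\tau\xi_t^y(A)\,dt\le\tau\ell/\theta$ for every $y$.

\begin{lemma}\label{lem:pois}
For fixed $t,y,A$, the conditional law of $N_t^y(A)$ given $\lambda_t^y(A)$ is Poisson with mean $\lambda_t^y(A)$. Each fixed Borel set is regular with probability at least $1-3ke^{-\ell}$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:tools}.

\subsection{Survival of the plurality}\label{sec:surv}
\begin{lemma}\label{lem:main}
Let $2\le|\Y|=k<\infty$, let $Q\subseteq\supp\mu$ be a cell, let $\gamma,\delta\in(0,1)$, and put $\ell=\ln(30k\kappa n^2/\delta)$. Suppose that a label $y^*$ and numbers $\rho_y\in[0,1-\gamma]$ satisfy
\[
\eta_y\le\rho_y\eta_{y^*}\quad\text{$\mu$-a.e.\ on }Q^{(\lceil2\ell^2\rceil)},\quad\text{for all }y\ne y^*.
\]
Put $\sigma=\prod_{y\ne y^*}(1-\rho_y)^\kappa$. With probability at least $1-\delta$, the number of survivors in $Q$ labeled $y^*$ is at least
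\[
\frac{\sigma}{4}\,nP(Q\times\{y^*\})-601\Big(\frac{\kappa k}{\gamma}\Big)^2\ell\ln\frac2\sigma .
\]
\end{lemma}

The idea is to bound the total lifetime of each competing label inside a clique. First we show that the surroundings of a point never appreciably favor a competitor. The clique can then be analyzed as if it were isolated, and the resulting bound does not depend on its mass.

\begin{proof}
Rename the labels so that $y^*=1$. By Lemma~\ref{lem:local} we may restrict the sample and $\mu$ to $V=Q^{(\lceil2\ell^2\rceil)}$, and we work in the Poisson model. Set
\[
\theta=\frac{\gamma}{10\kappa k},\qquad\tau=\frac{\theta^2}{6\ell},
\]
and note that $\rho_ye^{3\theta}\le1$. Split $U=Q^{(1)}$ into cliques $C_1,\dots,C_\kappa$, some possibly empty. Call a point $x$ {\em good} if $B_x$ is regular and, in case $x\in C_i$, so is $B_x\setminus C_i$. We assume three events:
\begin{itemize}
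\item the points that are not good have measure at most $1/n$;
\item every $C_i$ is regular;
\item $N_\tau^1(Q)\ge\lambda_\tau^1(Q)/2-\ell$.
\end{itemize}
By Lemma~\ref{lem:pois}, these fail with probability at most $6kne^{-\ell}$, $3k\kappa e^{-\ell}$ and $e^{-\ell}$. The first bound uses Fubini's theorem and Markov's inequality. The third uses $\E e^{\lambda/2-N}\le1$ for $N$ Poisson of mean $\lambda$. The total failure probability for the original sample is at most
\[
e\sqrt n\cdot10k\kappa ne^{-\ell}+2n^2e^{-\ell}\le\delta.
\]
The rest of the proof is deterministic.

Fix $y\ne1$, and write $w_t(A)=a_t^1(A)-a_t^y(A)$ and $\psi_t(A)=\xi_t^1(A)+\xi_t^y(A)+2$. For regular $A$,
\begin{equation}\label{eq:psi}
\int_0^\tau\psi_t(A)\,dt\le3\tau\ell/\theta=\theta/2.
\end{equation}
The other labels affect $u^1_t$ and $u^y_t$ equally, so (\ref{eq:u}) gives, almost everywhere,
\begin{equation}\label{eq:ratio}
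u_t^y(x)\le\rho_y\,e^{-w_t(B_x)}\,u_t^1(x).
\end{equation}
Suppose that $e^{-w_t(B_x)}\le c\le e^\theta$ at all good points of a set $A$. Since $u_t^y\le1$, the remaining points contribute at most $1$ to $\lambda_t^y(A)$. Hence (\ref{eq:ratio}) yields $\lambda_t^y(A)\le c\rho_y\lambda_t^1(A)+1$. The definition of $\xi$ and the inequality $c\rho_ye^{2\theta}\le1$ turn this into
\begin{equation}\label{eq:compare}
N_t^y(A)\le c\rho_ye^{2\theta}N_t^1(A)+\psi_t(A).
\end{equation}

{\em Step 1: the lead is not lost.} We claim that
\begin{equation}\label{eq:w}
w_t(A)\ge-\theta/2\quad\text{for all regular $A$ and all $t\le\tau$.}
\end{equation}
Let $t^*\le\tau$ be the largest time such that $w_t(B_x)\ge-\theta$ for all good $x$ and all $t\le t^*$. Up to $t^*$, inequality (\ref{eq:compare}) holds for every $A$ with $c=e^\theta$. Thus $\frac{d}{dt}w_t(A)\ge-\psi_t(A)$, and (\ref{eq:psi}) proves (\ref{eq:w}) up to $t^*$. In particular $w_{t^*}(B_x)\ge-\theta/2$ for all good $x$. The functions $t\mapsto w_t(B_x)$ have a common Lipschitz constant, the number of examples. So $t^*<\tau$ would contradict maximality.

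{\em Step 2: lifetimes in a clique.} Let $C=C_i$, and abbreviate $a=a_t^1(C)$ and $b=a_t^y(C)$. A good $x\in C$ has $C\subseteq B_x$, so by (\ref{eq:w}),
\[
w_t(B_x)=w_t(C)+w_t(B_x\setminus C)\ge a-b-\theta/2\ge-\theta.
\]
We may therefore use (\ref{eq:compare}) on $C$ with $c=e^{b-a+\theta/2}$. Multiplying by $e^{-b}\le1$ gives
\[
e^{-b}\,\frac{db}{dt}\le\rho_ye^{3\theta}\,e^{-a}\,\frac{da}{dt}+\psi_t(C).
\]
Integrating over $[0,\tau]$, we get $1-e^{-a_\tau^y(C)}\le\rho_ye^{3\theta}+\theta/2\le\rho_y+4\theta$. Hence
\[
e^{-a_\tau^y(C)}\ge(1-\rho_y)(1-4\theta/\gamma).
\]
Multiply over all cliques and all $y\ne1$. Since $4\kappa k\theta/\gamma<1/2$,
\begin{equation}\label{eq:life}
\sum_{y\ne1}a_\tau^y(U)\le\ln(2/\sigma).
\end{equation}

{\em Step 3: counting.} For $x\in Q$, all examples in $B_x$ lie in $U$. By (\ref{eq:life}), $u_\tau^1\ge\sigma\eta_1/2$ on $Q$, and so
\[
N_\tau^1(Q)\ge\tfrac{\sigma}{4}\,nP(Q\times\{1\})-\ell.
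\]
The counts are nonincreasing in time, so (\ref{eq:life}) also gives
\[
\sum_{y\ne1}N_\tau^y(U)\le\frac{\ln(2/\sigma)}{\tau}=600\Big(\frac{\kappa k}{\gamma}\Big)^2\ell\ln\frac2\sigma.
\]
After time $\tau$, each deletion of a point of $Q$ labeled $1$ uses up one of these competitors. Subtracting the second bound from the first proves the lemma.
\end{proof}

\subsection{Multiclass Bayes consistency}\label{sec:cons}
The fraction $\sigma$ is bounded below in terms of $\kappa$ and the gap alone, however many classes there are. Moreover, by Lemma~\ref{lem:basic}(ii), changing a few examples changes only a few survivors. These two facts let us pass to arbitrary distributions.

\begin{theorem}\label{thm:cons}
Let $\Y$ be at most countable, and let $r_n\to0$ with $nr_n^D/\ln n\to\infty$. For every $P$, almost surely,
\[
\mu\{x:\gap(x)>0,\ g_{n,r_n}(x)\ne g^*(x)\}\to0.
\]
In particular, $R(g_{n,r_n})\to R^*$ almost surely if the Bayes label is $\mu$-a.e.\ unique.
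\end{theorem}

Under the smoothness assumption of \citet[Theorem 1]{KW14} there is a finite-sample version.

\begin{theorem}\label{thm:risk}
Let $2\le|\Y|=k<\infty$ and let every $\eta_y$ be $L$-Lipschitz, with $L\ge1$. For $\Delta\in(0,1]$ put $\ell=\ln(30k\kappa n^3)$ and $r=\Delta/(12L\ell^2)$. Then $\E\,\mu\{g_{n,r}\ne g^*\}$ is at most
\[
\mu\{\gap<\Delta\}+\frac1n+
\frac{2500\kappa^3k^4\ell\ln(2/\Delta)}{n}
\Big(\frac{120L\ell^2}{\Delta}\Big)^{D}
\Big(\frac2\Delta\Big)^{\kappa(k-1)+2}.
\]
\end{theorem}

The proofs are in Appendix~\ref{app:cons}.

\subsection{Lower bounds}\label{sec:lower}
In both examples $\Y=\{1,\dots,k\}$ and the class probabilities are constant in $x$:
\begin{equation}\label{eq:eta}
\eta_2=\dots=\eta_k=(1-\gamma)\eta_1,\qquad0<\gamma\le1/2.
\end{equation}
The gap is thus between $\gamma/k$ and $2\gamma/k$. For fixed $k$, a vote finds the Bayes label from $O(\gamma^{-2})$ examples.

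\begin{theorem}\label{thm:point}
For every $k\ge4$ there is a $c>0$ with the following property. Let $\X$ be a single point, assume (\ref{eq:eta}), and let $1/c\le n\le c\gamma^{-(k-1)}$. For every $r$, with probability at least $1/4$, no survivor has the Bayes label.
\end{theorem}

\begin{theorem}\label{thm:star}
For every $k\ge2$ and $J\ge5$ there are a $c>0$ and a space of $J+2$ points with $\kappa=J+1$ such that the following holds. Assume (\ref{eq:eta}), and let $r=2/3$ and $1/c\le n\le c\gamma^{-J(k-1)}$. For a suitable $\mu$, with probability at least $c$, we have $\mu\{g_{n,r}\ne g^*\}\ge1/(J+2)$.
\end{theorem}

A space of $J+2$ points has doubling dimension at most $\log_2(J+2)$. So the exponent itself can be exponential in $D$. The proofs are in Appendix~\ref{app:lower}.

\section{Algorithm}\label{sec:alg}
\paragraph{Training.}
Listing the conflicting pairs, shuffling them and scanning them takes $O(n^2)$ time. This is an instance of the cover routine of \citet{KW14}. On every sample it deletes at most twice the minimum number of points and leaves a margin of $r$, so their risk bounds continue to apply.

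\paragraph{Choosing the margin.}
The choice $r_n=1/\ln(n+2)$ satisfies Theorem~\ref{thm:cons} in every bounded doubling space. By contrast, consistency can fail if $r$ minimizes the deleted fraction plus a penalty that is nonincreasing in $r$, which is the criterion of \citet{KW14}.

To see this, take two equally likely points at distance $1$, with class probabilities $(0.51,0.49,0)$ and $(0.49,0,0.51)$. The following statements hold with probability tending to $1$. For $r\le1$ the two points do not interact, and $(0.02+o(1))n$ examples survive. For $r>1$ the conflict graph is that of a single point with probabilities $(0.5,0.245,0.255)$. Lemma~\ref{lem:main} with $\kappa=1$ and $\sigma=0.2499$ then gives at least $0.03n$ survivors, all labeled $1$. The criterion therefore selects $r>1$, and the excess risk is $0.01$.

\section{Extensions}
\subsection{Tied Bayes labels}
Ties can be broken by thinning the classes at slightly different rates. For each integer $1\le i\le\log_2n$, keep every odd-indexed example independently with probability $q_y=\exp(-2^{-i}/y)$, where $y$ is its label. The coin for a given example and a given $i$ is tossed once and for all. Run the random greedy rule on the $n'$ kept examples with margin $1/\ln(n'+2)$. Among the resulting classifiers, let $\hat g_n$ be one with the fewest errors on the even-indexed examples.

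\begin{theorem}\label{thm:ties}
The classifier $\hat g_n$ is computable in $O(n^2\log n)$ time. For at most countable $\Y$ and every $P$, we have $R(\hat g_n)\to R^*$ almost surely.
\end{theorem}
\begin{proof}
Each candidate is trained and validated in $O(n^2)$ time. For fixed $i$, the kept examples form an infinite iid sequence. Its class probabilities are proportional to $q_y\eta_y(x)$, and its marginal has density in $[1/e,e]$ with respect to $\mu$.

Let $W_i$ be the set of $x$ at which $q_y\eta_y(x)$ has a unique maximizer and this maximizer is a Bayes label for $P$. At any $x$ there are finitely many Bayes labels, and they lead all others by a positive amount. The $q_y$ are distinct and tend to $1$ uniformly as $i\to\infty$. Hence every $x$ lies in $W_i$ for all large $i$, and $\mu(W_i)\to1$.

By Theorem~\ref{thm:cons}, the upper limit of the risk of candidate $i$ is almost surely at most $R^*+1-\mu(W_i)$. By Hoeffding's inequality and the Borel--Cantelli lemma, the validation errors of all candidates are almost surely within $o(1)$ of their risks, uniformly in $i$.
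\end{proof}

\subsection{Other scanning orders}
The $2$-approximation holds for every order, but consistency does not (see Appendix~\ref{app:orders}).

\begin{theorem}\label{thm:orders}
(i) Let $\X$ be a single point and $\eta=(0.4,0.3,0.3)$. If the pairs $i<j$ are scanned in lexicographic order, the probability of returning a wrong label tends to $7/15$ along odd $n$.

(ii) Let $\mu$ be uniform on $[0,1]$ and $\eta\equiv(0.55,0.45)$. Let $r_n\to0$ and $nr_n/\ln n\to\infty$. Almost surely, for all large $n$, some order gives excess risk at least $1/110-o(1)$.
\end{theorem}

\appendix
\section{Greedy scan proofs}\label{app:tools}
\begin{proof}[Proof of Lemma~\ref{lem:local}]
Condition on the sample and remove the examples outside $V$ one at a time. The resulting runs have at most $n^2$ vertices in total. By Lemma~\ref{lem:basic}(i), all their hazards are less than $\ell$, except with probability $n^2e^{-\ell}$. Degrees are nonincreasing, so on this event every vertex alive at time $t$ satisfies $t\deg_t(v)<\ell$. In particular its degree is zero if $t\ge\ell$.

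Take two consecutive runs, and let $Z_t$ count the jumps of the vertex $v_t$ of Lemma~\ref{lem:basic}(ii). The jump rate is the degree of $v_t$ in the run where it is alive. If $I_t$ is the integral of this rate, then $2^{Z_t}e^{-I_t}$ is a martingale of mean $1$. On the event above,
\[
I_\infty\le\int_0^\ell\min\{n,\ell/t\}\,dt=\ell(1+\ln n)\le\ell^2-\ell.
\]
Moreover,
\[
\P(Z_\infty\ge2\ell^2,\ I_\infty\le\ell^2-\ell)\le4^{-\ell^2}e^{\ell^2-\ell}\le e^{-\ell}.
\]
A path in the conflict graph with fewer than $2\ell^2$ edges cannot lead from outside $V$ into $Q$. A union bound over the at most $n$ removals finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pois}]
Let $\omega$ be the sample and let $W\subseteq\omega$ consist of points labeled $y$. Write $T'$ for the deletion times in the run on $\omega\setminus W$. The set $W$ spans no edge, and the two runs agree until an edge touching $W$ fires. Hence all of $W$ is alive at time $t$ if and only if
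\begin{equation}\label{eq:crit}
\text{every edge $\{v,v'\}$ with $v\in W$ has clock greater than }\min\{t,T'_{v'}\},
\end{equation}
and in that case the runs agree on $\omega\setminus W$ up to time $t$. Given the points and the clocks within $\omega\setminus W$, event (\ref{eq:crit}) has probability
\[
\prod_{(x,y)\in W}\exp\Big(-\sum_{y'\ne y}a_t^{y'}(B_x)\Big),
\]
with $a$ computed in the run on $\omega\setminus W$.

Let $\Pi$ be the set of points labeled $y$ that are alive at time $t$. Let $\chi(\omega)$ indicate that the run on $\omega$ has no such point. Then $\Pi=W$ exactly when $\chi(\omega\setminus W)=1$ and (\ref{eq:crit}) holds. For a Poisson process of finite intensity $\nu$ and $f\ge0$, the multivariate Mecke equation \citep[Theorem 4.4]{LP17} gives
\[
\E\sum_{W\subseteq\omega}f(\omega\setminus W,W)=\sum_{j\ge0}\frac1{j!}\int\E f(\omega,\{v_1,\dots,v_j\})\,d\nu^j.
\]
Regard each configuration as carrying its internal clocks. For any $F\ge0$ we obtain
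\[
\E F(\omega\setminus\Pi,\Pi)=\E\bigg[\chi(\omega)\sum_{j\ge0}\frac1{j!}\int F\big(\omega,\{(x_i,y)\}_{i\le j}\big)\prod_{i\le j}\lambda_t^y(dx_i)\bigg].
\]
Up to a factor depending only on $\omega$, the inner sum is the expectation of $F(\omega,\cdot)$ under a Poisson process of intensity $\lambda_t^y$. Thus, given $\omega\setminus\Pi$, the set $\Pi$ is Poisson with the intensity $\lambda_t^y$ computed from $\omega\setminus\Pi$. This equals the one computed from $\omega$, because the runs agree. The first claim follows.

If $N$ is Poisson of mean $\lambda$, then $\E e^{\theta(N-e^\theta\lambda)}\le1$ and $\E e^{\theta(e^{-\theta}\lambda-N)}\le1$. Hence $\E e^{\theta\xi_t^y(A)}\le3$. By Jensen's inequality, $\E\exp\big(\frac\theta\tau\int_0^\tau\xi_t^y(A)\,dt\big)\le3$. Markov's inequality and a union bound over $y$ give the second claim.
\end{proof}

\section{Consistency and risk bound proofs}\label{app:cons}
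\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Fix $\Delta\in(0,1]$ and put $A=\{\gap\ge\Delta\}$. It suffices to show that $\mu(A\cap\{g_{n,r_n}\ne g^*\})\to0$ almost surely. Fix $0<\eps\le\Delta/2$.

{\em A simpler distribution.} The finitely supported rational probability vectors are countable and $\ell_1$-dense among all probability vectors. So there are disjoint Borel sets $K_1,\dots,K_M$, of total measure greater than $1-\eps$, such that on $K_j$ the vector $\eta$ is within $\eps$ in $\ell_1$ of a finitely supported probability vector $p^j$. By inner regularity we may take the $K_j$ closed. We may also take them at mutual distance at least some $s>0$, because $\{x\in K_j:d(x,K_i)\ge s\text{ for all }i\ne j\}$ increases to $K_j$ as $s\downarrow0$. Finally, replace each $K_j$ by the support of $\mu$ restricted to it.

Let $P'$ draw $X$ from $\mu$ conditioned on $\bigcup_jK_j$, and then $Y$ from $p^j$ when $X\in K_j$. It uses finitely many labels. Couple $S$ with an iid sample $S'$ from $P'$ so that the examples differ independently with probability at most $2\eps$. Almost surely, for large $n$, they differ at no more than $3\eps n$ indices. Compare each sample with their common part by Lemma~\ref{lem:basic}(ii). It follows that at most $6\eps n$ survivors of $S'$ fail to be survivors of $S$.

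{\em Survivors of $S'$.} Suppose that $K_j$ meets $A$. Then $p^j$ has a top label $y_j$ that leads by at least $\Delta/2$, and $g^*=y_j$ on $K_j\cap A$. For $y\ne y_j$ put $\rho_y=p^j_y/p^j_{y_j}\le1-\Delta/2$. We have
\[
\sum_{y\ne y_j}\ln\frac1{1-\rho_y}\le\sum_{y\ne y_j}\frac{p^j_y}{p^j_{y_j}-p^j_y}\le\frac2\Delta,
\]
so $\sigma\ge e^{-2\kappa/\Delta}$. Put $\beta=e^{-2\kappa/\Delta}\Delta/8$, which does not depend on $\eps$.

Split the sets $K_j$ that meet $A$ into $O(r_n^{-D})=o(n/\ln n)$ cells. Once $r_n<s$, all the neighborhoods $Q^{(i)}$ of a cell $Q\subseteq K_j$, formed with respect to $P'$, stay in $K_j$. Apply Lemma~\ref{lem:main} to $S'$ with $\delta=n^{-3}$, and then the Borel--Cantelli lemma. Almost surely, for large $n$, every such cell contains at least $\beta n\mu(Q)-O(\ln n)$ survivors of $S'$ labeled $y_j$. The implied constant does not depend on $n$ or $Q$.

{\em Conclusion.} Call such a cell spoiled if $g_{n,r_n}\ne g^*$ somewhere on $Q\cap A$. By (\ref{eq:cell}), none of the survivors just counted in a spoiled cell is a survivor of $S$. Therefore
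\[
\beta n\sum_{Q\text{ spoiled}}\mu(Q)\le6\eps n+o(n).
\]
Hence $\limsup_n\mu(A\cap\{g_{n,r_n}\ne g^*\})\le\eps+6\eps/\beta$ almost surely. Let $\eps\to0$ along a sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Split $\supp\mu$ into at most $(10/r)^D$ cells. Let $Q$ be a cell containing a point $x$ with $\gap(x)\ge\Delta$, and put $y^*=g^*(x)$. All of $Q^{(\lceil2\ell^2\rceil)}$ is within $3\ell^2r$ of $x$, so $y^*$ leads there by at least $\Delta-6L\ell^2r=\Delta/2$. Apply Lemma~\ref{lem:main} with $\gamma=\Delta/2$, $\rho_y=1-\gamma$ and $\delta=1/n$. Here
\[
\sigma=\gamma^{\kappa(k-1)},\qquad\ln(2/\sigma)\le\kappa k\ln(2/\Delta),\qquad P(Q\times\{y^*\})\ge\mu(Q)/k.
\]
The bound of the lemma is positive if
\[
\mu(Q)\ge2500\kappa^3k^4\ell\ln(2/\Delta)\,\gamma^{-\kappa(k-1)-2}/n.
\]
In that case (\ref{eq:cell}) gives $g_{n,r}=g^*$ on $Q$ with probability at least $1-1/n$. The lighter cells have total mass at most the last term of the claimed bound.
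\end{proof}

\section{Lower bound proofs}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:point}]
Implied constants depend only on $k$. Let $N_y$ be the number of live examples labeled $y$, let $N=\sum_yN_y$, and let $A_t=\int_0^tN\,ds$. The count $N_y$ drops by one at rate $N_y(N-N_y)$. Let $T$ be the first time at which some $N_y$ is zero. Let $T'$ be the first time at which $N_1\le N_y$ for some $y\ne1$.

The differences $N_1-N_y$ move by unit steps. So after $T'$, label $1$ can survive only by passing through a tie with another label. From a tie it survives with probability at most $1/2$, by symmetry. It thus suffices to show that $\P(T<T')\le1/2$.

Put $h_y=1/(N_y+1)$. Before $T$, its drift is
\[
N_y(N-N_y)\Big(\frac1{N_y}-\frac1{N_y+1}\Big)=(N+1)h_y-1.
\]
Hence $M_t=e^{-A_t-t}\sum_{y\ne1}(h_y-h_1)$, stopped at $\min\{T,T'\}$, is a bounded martingale. It is nonnegative on $\{T'>0\}$. On $\{T<T'\}$ the sum is at least $1/2$ at time $T$. By optional stopping,
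\begin{equation}\label{eq:stop}
\E\big[e^{-A_T-T}\mathbf 1_{\{T<T'\}}\big]\le2\E|M_0|=O\big((\gamma+n^{-1/2})/n\big).
\end{equation}
The last step holds because initially $\E|N_1-N_y|\le\gamma n+\sqrt n$, and all counts exceed $n/(4k)$ except with exponentially small probability.

While the smallest count is $j\ge1$, it drops at rate at least $j^2$. Thus $\E T<2$ and $\P(T>20)\le1/10$. By Lemma~\ref{lem:basic}(i), with probability at least $9/10$ all hazards are below $\ln(10n)$. Each label has an example alive throughout $[0,T)$, so in that case $\int_0^T(N-N_y)\,dt\le\ln(10n)$ for all $y$. Summing over $y$ gives $(k-1)A_T\le k\ln(10n)$. Now (\ref{eq:stop}) implies
\[
\P(T<T')\le\tfrac15+O\big(n^{1/(k-1)}(\gamma+n^{-1/2})\big).
\]
For $k\ge4$ this is at most $1/2$ when $c$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
The space is a star with its path metric. It has a hub $x_0$, leaves $x_1,\dots,x_J$ at distance $1/2$ from the hub, and a {\em decoy} at distance $1/3$ from the hub. At $r=2/3$ the hub is adjacent to all other sites, and no two of those are adjacent. So $\kappa\ge J+1$. Equality holds because, at any $r$, a neighborhood of a cell that contains all $J+2$ sites contains an adjacent pair. Give the decoy mass $1/n$ and split the rest equally among $x_0,\dots,x_J$. Implied constants below depend only on $J$ and $k$.

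First consider $n-1$ examples drawn uniformly from $x_0,\dots,x_J$. We claim that with probability at least $1/2$, all examples at the hub are deleted and their deletion times sum to $O(1)$.

{\em Reduction to differential equations.} Let $K\ge1$ be a constant chosen below, and take $c$ small in terms of $K$. Put
\[
m=\frac{(n-1)\eta_1}{J+1},\quad s_0=(Kn)^{1/J},\quad\tau=\frac{s_0}{m},\quad\theta=n^{-1/2},\quad\ell=\ln n,
\]
and $\eps=\gamma+s_0n^{-1/2}\ln n\le1$. Use Lemma~\ref{lem:pois} with $n-1$ in place of $n$, and return to the iid model. All the singletons $\{x_j\}$ are regular with probability $1-O(n^{-1/2})$. Assume this. Since $\lambda_t^y(\{x_j\})\le m$, for $t\le\tau$ we have
\begin{equation}\label{eq:close}
\Big|a_t^y(\{x_j\})-\int_0^t\lambda_{t'}^y(\{x_j\})\,dt'\Big|\le2\theta m\tau+\tau\ell/\theta=O(\eps).
\end{equation}
For $s\le s_0$, denote the integral in (\ref{eq:close}) at $t=s/m$ by $z_y(s)$ if $j=0$, and by $p_{y,j}(s)$ if $j\ge1$. With dots for derivatives in $s$, (\ref{eq:u}) gives
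\begin{align}
\dot p_{y,j}&=\exp\Big(-\sum_{y'\ne y}(z_{y'}+p_{y',j})+O(\eps)\Big),\label{eq:p}\\
\dot z_y&=\exp\Big(-\sum_{y'\ne y}\Big(z_{y'}+\sum_{j=1}^Jp_{y',j}\Big)+O(\eps)\Big).\label{eq:z}
\end{align}

{\em The labels stay balanced.} Let $s^*\le s_0$ be the largest time up to which all differences $|z_y-z_{y'}|$ and $|p_{y,j}-p_{y',j}|$ are at most $1$. We work on $[0,s^*]$. Put $q=k-1$ and $\phi(s)=\int_0^se^{-qz_1}$. By (\ref{eq:p}), $\frac d{ds}e^{qp_{1,j}}\asymp\dot\phi$, so $e^{qp_{1,j}}\asymp1+\phi$. By (\ref{eq:z}), $\dot z_y\asymp\dot\phi\,(1+\phi)^{-J}$. Integrating gives $z_y=O(1)$, and hence $\dot\phi\asymp1$. Thus
\begin{equation}\label{eq:orders}
z_y=O(1),\qquad e^{p_{y,j}}\asymp(1+s)^{1/q},\qquad\dot z_y\asymp(1+s)^{-J}.
\end{equation}

Let $\zeta(s)$ be the maximum of all $|z_y-z_{y'}|$ over $[0,s]$. By (\ref{eq:p}), the derivative of $1-e^{-p_{y,j}}$ is $e^{z_y+O(\eps)}$ times a function that does not depend on $y$. So the numbers $1-e^{-p_{y,j}}\in[0,1]$, for different $y$, agree up to a factor $e^{O(\eps+\zeta)}$. They therefore differ by $O(\eps+\zeta)$, and (\ref{eq:orders}) gives
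\[
|p_{y,j}-p_{y',j}|=O\big((1+s)^{1/q}(\eps+\zeta)\big).
\]
Inserting this into (\ref{eq:z}) yields $|\dot z_y-\dot z_{y'}|=O\big((1+s)^{1-J}(\eps+\zeta)\big)$. The coefficient is integrable, so $\zeta=O(\eps)$ by Gronwall's inequality. All the differences are therefore $O(s_0^{1/q}\eps)$, where
\[
s_0^{1/q}\eps\le\gamma(Kn)^{1/(Jq)}+(Kn)^{2/J}n^{-1/2}\ln n.
\]
Since $J\ge5$, the right side tends to $0$ with $c$. For small $c$ the differences stay below $1/2$, and so $s^*=s_0$.

{\em The hub is emptied.} By (\ref{eq:close}), (\ref{eq:z}) and (\ref{eq:orders}), an example at the hub that is alive at time $\tau$ has hazard at least
\[
J\ln s_0-O(1)=\ln(Kn)-O(1).
\]
Choose $K$ so that this exceeds $\ln(4n)$. By Lemma~\ref{lem:basic}(i), with probability at least $3/4$ no example has so large a hazard. Then the hub is empty at time $\tau$, and its deletion times sum to $\sum_ya_\tau^y(\{x_0\})=O(1)$. This proves the claim.

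{\em The decoy.} In the actual sample, with probability at least $\eta_2/e$, exactly one example falls on the decoy and has label $2$. The other examples are then distributed as above. All neighbors of the decoy example are at the hub. On the event of the claim, (\ref{eq:crit}) with $t=\infty$ shows that it survives, leaving the rest of the run unchanged, with conditional probability $e^{-O(1)}$. It is then the unique nearest survivor to the hub. So $g_{n,r}(x_0)=2$, while $\mu(\{x_0\})\ge1/(J+2)$.
\end{proof}

\section{Scanning order proofs}\label{app:orders}
\begin{proof}[Proof of Theorem~\ref{thm:orders}]
(i) A greedy matching depends only on the relative order of edges that share an endpoint. We may therefore sort the pairs $i<j$ by $j$ first. The scan is then the majority algorithm of \citet{BM91}. After stage $j$, the undeleted examples among the first $j$ have a common label. The next example joins them if it has that label or if there are none, and otherwise cancels one of them.

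This is a Markov chain of period $2$, with an empty state and states $(y,h)$ for $h\ge1$. The weights $1$ and $(\eta_y/(1-\eta_y))^h$ satisfy detailed balance and are summable. Along odd $n$, the limiting probability of label $y$ is thus proportional to the sum of its weights over odd $h$, which is $\eta_y(1-\eta_y)/(1-2\eta_y)$. The three values are $1.2$, $0.525$ and $0.525$, and $1.05/2.25=7/15$.

(ii) Cut $[0,1]$ into half-open intervals of length $r_n/3$ and group them into blocks of eleven, ignoring a remainder of length $o(1)$. By Chernoff's bound, almost surely, all intervals contain $(0.55+o(1))nr_n/3$ examples labeled $1$ and $(0.45+o(1))nr_n/3$ labeled $2$.

In each block, choose an example $v$ labeled $2$ in the central interval. All its neighbors lie in the middle seven intervals. A set of examples labeled $1$ that occupies $j\ge1$ of these seven is adjacent to every example labeled $2$ in at least $j+4$ intervals of the block. For $j\le7$ we have $0.55j<0.45(j+4)$. By Hall's theorem, all examples labeled $1$ in the middle seven intervals can be matched within the block without using $v$.

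Scan these matchings first. Then every chosen $v$ survives. Each central interval is a cell, so by (\ref{eq:cell}) it is labeled $2$. These intervals have total mass $1/11-o(1)$, and the gap is $1/10$.
\end{proof}

\end{document}
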